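\documentclass[11pt]{article}
\usepackage{fullpage,enumerate,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\solve}{\mbox{\normalfont\scshape Solve}}

\title{An Optimal Bound on the Number of Linear Systems\\
for Conic Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many linear systems a deterministic algorithm has to solve
in order to find an $\epsilon$-feasible point of
\[
Ax-b\in\cK,\qquad \norm{x}_2\le 1,
\]
where $\sigma_{\max}(A)\le 1$. The algorithm knows $\cK$ and $b$ and has
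unlimited computing power. It accesses $A$ through matrix-vector products
and through systems with matrix $A^\top DA+\lambda I$, choosing an arbitrary
positive semidefinite $D$ at each step. For $\cK=\R^m_+$ the answer is, up
to absolute constants,
\[
\min\Big\{\frac1\epsilon,\ \sqrt m\,\log\Big(2+\frac1{\epsilon\sqrt m}\Big),\ m\Big\}.
\]
The same formula holds for second-order and semidefinite cones, with the
barrier parameter $\nu$ in place of $m$, when $\epsilon\ge e^{-\sqrt\nu}$.
Thus linear systems do not improve the $\epsilon^{-1}$ rate of first-order
augmented Lagrangian methods as long as $\epsilon\ge\nu^{-1/2}$. We also show
that the classical $\cO(\sqrt m\log\epsilon^{-1})$ bound of interior point
methods for linear programming is optimal in this model until it reaches
$m$. The lower bounds are unconditional and do not require the iterates to
follow a path or to stay feasible.
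\end{abstract}

\section{Introduction}
This paper is about the number of iterations needed for conic convex
problems
\begin{equation}\label{eq:P}
(P):\quad \min\{p(x):\ Ax-b\in\cK,\ x\in\chi\},
\end{equation}
where $p$ is convex, $A\in\R^{m\times n}$, $\cK\subset\R^m$ is a closed
convex cone, and $\chi$ is a simple compact convex set. A point $x\in\chi$
is \emph{$\epsilon$-feasible} if $Ax-b$ is within Euclidean distance
$\epsilon$ of $\cK$.

The augmented Lagrangian algorithm ALCC of Aybat and Iyengar~\cite{AI}
solves $(P)$ in $\epsilon^{-1}$ first-order steps, up to a logarithmic
factor. They proposed it as an alternative to interior point methods, whose
iteration bounds are logarithmic in $\epsilon^{-1}$ but grow with the
dimension, and which factor a matrix at each step. They also called for a
study of the limits of first-order methods on conic problems. One may hope
that a method that is allowed to factor matrices can be faster than both
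families. We show that no deterministic method is, if it uses the
factorizations only to solve linear systems.

It suffices to take $p\equiv0$, in which case $y^*=0$ is a
Karush-Kuhn-Tucker multiplier. We normalize the data as follows.

\begin{assumption}\label{asp}
$\chi=\{x\in\R^n:\norm{x}_2\le1\}$, $\sigma_{\max}(A)\le1$, and there is
$x^*\in\chi$ with $Ax^*-b\in\cK$.
\end{assumption}

The matrix $A$ is available through the following oracle. Its input is a
symmetric matrix $D\succeq0$ and a number $\lambda\ge0$ with
$D+\lambda I\succ0$, together with $v\in\R^m$ and $w\in\R^n$. Its output is
\begin{equation}\label{eq:solve}
\solve(D,\lambda,v,w)=(x,Ax),\qquad
x=(A^\top DA+\lambda I)^\dagger(A^\top v+w),
\end{equation}
where $\dagger$ denotes the pseudoinverse. An \emph{algorithm} knows
$\cK,n,b,\epsilon$. It chooses each call, and finally its output, as an
arbitrary function of the previous answers. Arithmetic is exact. The matrix
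$D$ may be dense and arbitrarily ill-conditioned. We write $N_\cK(\epsilon)$
for the least $N$ such that some algorithm finds an $\epsilon$-feasible point
with at most $N$ calls for all $n,A,b$ satisfying Assumption~\ref{asp}.

\subsection{Special cases}
The model contains the following families of methods.

\textbf{\emph{First-order methods:}}
Calls with $D=0$ and $\lambda=1$ give the products $A^\top v$ and $Aw$.
Projections onto $\cK$ and $\chi$ are free. This covers ALCC, penalty methods
and primal-dual gradient methods. The linear systems in the alternating
direction method of multipliers correspond to $D=\mu I$.

\textbf{\emph{Second-order augmented Lagrangian methods:}}
A regularized semismooth Newton step for the augmented Lagrangian
subproblem~\cite{LST,ZST} has the form \eqref{eq:solve}, where $D$ is a
multiple of a generalized Jacobian of $I-\Pi_\cK$.

\textbf{\emph{Interior point methods:}}
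Here $D$ is the Hessian of a barrier or a symmetric primal-dual scaling.
Weights, step sizes and targets may depend on the whole history. Each
corrector step is one more call, and a rank-one change of the system costs
one more call by the Sherman--Morrison formula. For these methods we also
consider their customary normalization,
\begin{equation}\label{eq:LP}
(LP):\quad p^*=\min\{\ip{\ones,Ax+\ones}:\ Ax+\ones\ge0\}.
\end{equation}
The point $x=0$ with multiplier $\ones$ lies on the central path of $(LP)$
and has duality gap $m$. Any linear program with a known point on its
central path takes this form after a translation and a rescaling.

\subsection{Notation}
From now on $\norm{\cdot}$ is the Euclidean norm and
$\norm{z}_D^2=\ip{z,Dz}$. We write $\Pi_C$ and $d_C$ for the projection
onto, and the distance to, a closed convex set $C$. The dual cone of $\cK$
is $\cK^*$. The coordinate vectors are $e_i$, the all-ones vector is
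$\ones$, and $z_S$ is the restriction of $z$ to an index set $S$. All
constants in $\cO$, $\Omega$ and $\Theta$ are absolute. Bounds written with
$\Omega$ or $\Theta$ are asserted when $\epsilon^{-1}$ and the dimension
parameter in the bound exceed an absolute constant.

\subsection{New results}
We prove the following statements.
\begin{enumerate}[(a)]
\item For linear inequalities (Corollary~\ref{cor:main}),
\[
N_{\R^m_+}(\epsilon)=\Theta\Big(\min\Big\{\frac1\epsilon,\
\sqrt m\,\log\Big(2+\frac1{\epsilon\sqrt m}\Big),\ m\Big\}\Big).
\]
\item If $\cK$ is a product of orthants, second-order cones and semidefinite
cones whose standard barrier has parameter $\nu$, then the same formula holds
with $\nu$ in place of $m$ for $\epsilon\ge e^{-\sqrt\nu}$
(Corollary~\ref{cor:main}).
\item Reducing the duality gap of $(LP)$ from $m$ to $\epsilon m$ takes
$\Theta(\min\{\sqrt m\log\epsilon^{-1},m\})$ calls. The lower bound holds
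even if only the optimal value is to be estimated (Theorem~\ref{thm:LP}).
\end{enumerate}

The main contribution is the lower bound, which comes from one construction
for all accuracies. The upper bounds are classical, except for a warm start
that replaces $\log\epsilon^{-1}$ by $\log(2+1/(\epsilon\sqrt m))$ in (a).
The results show that an optimal method takes first-order steps down to
accuracy $m^{-1/2}$ and path-following steps from there on.

The lower bounds concern deterministic algorithms that reach $A$ only
through \eqref{eq:solve}. They do not cover randomized algorithms, or
algorithms that inspect the entries of $A$. We have not tried to optimize
the constants, which are large.

\subsection{Previous work}
Lan and Monteiro~\cite{LM} and Aybat and Iyengar~\cite{AI} obtained
first-order bounds of order $\epsilon^{-1}$, up to logarithms, for conic
problems. Later work sharpened these bounds and removed the logarithm in
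several settings; see \cite{LZ,SGW,Xu}.

Nemirovsky~\cite{Nem} and Ouyang and Xu~\cite{OX} proved lower bounds of
order $\epsilon^{-1}$ for methods that use matrix-vector products. Their hard
instances are linear equations and equality constrained quadratic programs.
Each is solved by a single linear system, so these results do not restrict
Newton-type methods. Kornowski and Shamir~\cite{KS} proved deterministic
lower bounds for matrix games, which were matched up to logarithms by
Karmarkar, O'Carroll and Sidford~\cite{KOS}. As in our setting, the
polyhedral constraints are known and the matrix is hidden, but their oracle
only multiplies. From this line of work, and from Nemirovski and
Yudin~\cite{NY}, we take the idea of a resisting oracle, which fixes the
instance only as the queries arrive.

Arjevani, Shamir and Shiff~\cite{ASS} proved lower bounds for second-order
methods applied to an unknown smooth function. There the nonlinearity is
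hidden and can only be seen locally. In $(P)$ with $p\equiv0$, the
nonlinearity lies in $\cK$ and $\chi$, which the algorithm knows completely.
It can therefore use any barrier or smoothing.

Renegar~\cite{Ren} obtained the $\cO(\sqrt m\log\epsilon^{-1})$ bound for
linear programming. Primal-dual versions are due to Kojima, Mizuno and
Yoshise~\cite{KMY} and to Monteiro and Adler~\cite{MA}. Nesterov and
Nemirovskii~\cite{NN} extended the bound to general cones, and showed that
every self-concordant barrier for $\R^m_+$ has parameter at least $m$. This
limits their analysis but is not a lower bound for algorithms.

Todd and Ye~\cite{TY} proved an $\Omega(m^{1/3})$ bound for a class of
long-step primal-dual methods. Deza, Nematollahi and Terlaky~\cite{DNT} used
redundant Klee--Minty cubes to force $\sqrt m$ iterations, up to logarithms,
on methods that follow the central path. Allamigeon et
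al.~\cite{ABGJ,AGV} showed that path-following methods are not strongly
polynomial. All these results restrict the search directions or confine the
iterates to a neighborhood of a central path. To our knowledge, no
polynomial lower bound was known for arbitrary sequences of weighted linear
systems.

Lee and Sidford~\cite{LS} solve linear programs with
$\sqrt{\operatorname{rank}A}$ linear systems, up to logarithms, using
randomized estimates of leverage scores. We show after
Theorem~\ref{thm:lower} that this bound has no deterministic counterpart in
the model \eqref{eq:solve}.

\section{Preliminaries}
Section~\ref{sec:known} collects known facts that are needed only for the
upper bounds. Section~\ref{sec:proj} restates the oracle in terms of
subspaces.

\subsection{Accelerated gradient and Newton steps}\label{sec:known}
\begin{lemma}\label{lem:apg}
Let $f:\R^n\to\R$ be convex with an $L$-Lipschitz gradient, and let $k\ge1$.
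\begin{enumerate}[(i)]
\item If $x^*$ minimizes $f$ on a closed convex set $C\ni0$, then $k$ gradient
evaluations suffice to find $x\in C$ with
$f(x)-f(x^*)\le2L\norm{x^*}^2/(k+1)^2$.
\item If $x^*$ minimizes $f$ on $\R^n$, then $\cO(k)$ gradient evaluations
suffice to find $x$ with $\norm{\nabla f(x)}\le L\norm{x^*}/k^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the bound for the accelerated proximal gradient
method~\cite{BT}. The method of Kim and Fessler~\cite{KF} achieves
$\norm{\nabla f(x_k)}^2=\cO(L(f(x_0)-f(x^*))/k^2)$. Starting it from the
point in (i) gives (ii), as observed in \cite{NGGD}.
\end{proof}

For a self-concordant function $F$ with positive definite Hessian, let
$\delta_F(z)=\norm{\nabla F(z)}_{\nabla^2F(z)^{-1}}$ be the Newton decrement.
Adding a convex quadratic preserves self-concordance. The next lemma is in
\cite[Sections~4.1--4.2]{Nes}.

\begin{lemma}\label{lem:sc}
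If $\delta=\delta_F(z)<1$, then the minimizer $z_F$ of $F$ and the Newton
iterate $z^+$ satisfy
\[
\norm{z-z_F}_{\nabla^2F(z)}\le\frac{\delta}{1-\delta},\qquad
\delta_F(z^+)\le\Big(\frac{\delta}{1-\delta}\Big)^2 .
\]
If $\Phi$ is a $\vartheta$-self-concordant barrier for a closed convex set
$C$, then $\ip{\nabla\Phi(z),z'-z}\le\vartheta$ for all
$z\in\operatorname{int}C$ and $z'\in C$.
\end{lemma}

\subsection{Weighted projections and their properties}\label{sec:proj}
Let $V\subset\R^S$ be a linear subspace. A \emph{query} is a pair $(D,v)$
with $D\succ0$ and $v\in\R^S$. Its \emph{answer} $\Pi_V^D(v)$ is the
minimizer of $\norm{z-v}_D$ over $z\in V$. Thus
\begin{equation}\label{eq:char}
x=\Pi_V^D(v)\quad\Longleftrightarrow\quad
x\in V\ \text{ and }\ y:=D(v-x)\in V^\perp .
\end{equation}
In this case $y=\Pi_{V^\perp}^{D^{-1}}(Dv)$, so it does not matter whether
the subspace is described as a range or as a null space.

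A \emph{strategy} is a rule that chooses each query as a function of the
earlier answers. Two subspaces are \emph{indistinguishable} for a strategy if
it receives the same answers on both. The following two lemmas are proved in
the appendix.

\begin{lemma}\label{lem:simulate}
Let $J\in\R^{m\times r}$ be a known matrix with $J^\top J=I$, and let
$A=J\Pi_V$ for an unknown subspace $V\subset\R^r$. Then the output of a call
to \solve\ can be computed from two queries to $V$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Let $L:\R^{S'}\to\R^S$ be linear and injective, and let $U\subset\R^S$ be a
subspace that meets the range of $L$ only in $0$. For each query $(D,v)$ on
$\R^S$ there are a query $(D',v')$ on $\R^{S'}$ and an affine map $\phi$ such
that
\[
\Pi^D_{U+LW}(v)=\phi\big(\Pi_W^{D'}(v')\big)
\quad\text{for every subspace }W\subset\R^{S'}.
\]
\end{lemma}

\section{RESIST Algorithm}\label{sec:resist}
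We now construct an adversary, RESIST, that answers queries while keeping
two possibilities open. In one, $V$ contains a vector $u\ge0$ with $u_1=1$.
In the other, $V^\perp$ contains a vector $s\ge0$ with $s_1=1$. No subspace
has both properties.

By \eqref{eq:char}, an answer imposes the equations $\ip{y,u}=0$ and
$\ip{x,s}=0$. The adversary makes sure that each of $x$ and $y$ has a large
positive and a large negative entry. It reserves these four coordinates.
Whatever values $u$ and $s$ take elsewhere, nonnegative values on the
reserved coordinates can then satisfy both equations. These values disturb
the earlier equations, but only with coefficients of average size
$m^{-1/2}$. Hence the norms of $u$ and $s$ grow by a constant factor every
$\sqrt m$ queries, which matches the rate of path-following methods.

We fix the constants
\[
\kappa=2000,\qquad C_0=12\kappa,\qquad m_0=6\cdot10^8 .
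\]

\subsection{Answering one query}
\begin{lemma}\label{lem:spike}
Let $|S|=k\ge m_0/2$, let $(D,v)$ be a query on $\R^S$ with $v\ne0$, and let
$F\subset S$ satisfy $|F|\le k/6$. There are nonzero vectors $x,y\in\R^S$ and
distinct indices $i,i',j,j'\in S\setminus F$ such that
\begin{equation}\label{eq:spike}
y=D(v-x),\quad \ip{x,y}=0,\quad
\min\{x_i,-x_{i'}\}\ge\frac{\norm{x}}{\kappa},\quad
\min\{y_j,-y_{j'}\}\ge\frac{\norm{y}}{\kappa}.
\end{equation}
\end{lemma}
\begin{proof}
The statement is invariant under positive scalings of $D$ and of $v$. The
trace of $(I+cD)^{-1}$ decreases continuously from $k$ to $0$ as $c$ goes from
$0$ to $\infty$. So we may assume that $P=(I+D)^{-1}$ has trace $k/2$. Then
$Q=I-P=DP$ also has trace $k/2$, and $0\prec P,Q\prec I$. We may further
assume that $a=Qv$ has norm one. For every $\tau\in\R^S$, the vectors
\[
x(\tau)=a+P\tau,\qquad y(\tau)=a-Q\tau
\]
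satisfy $D(v-x(\tau))=DP(v-\tau)=y(\tau)$. Let
$\psi(\tau)=\ip{x(\tau),y(\tau)}$, so that $\psi(0)=1$.

\emph{Step 1: a point where $\psi$ is negative.}
Let $a_+$ be the projection of $a$ onto the span of the eigenvectors of $P$
with eigenvalue at least $1/2$. Put $a_-=a-a_+$ and $w=4(a_--a_+)$, so that
$\norm{w}=4$. Expand $\psi(w)$ in an orthonormal eigenbasis of $P$. The
squared coordinate of $a$ that belongs to an eigenvalue $\pi$ is multiplied by
\[
(1-4\pi)\big(1+4(1-\pi)\big)\ \text{ if }\pi\ge\tfrac12,\qquad
(1+4\pi)\big(1-4(1-\pi)\big)\ \text{ if }\pi<\tfrac12 .
\]
Both products are at most $-1$. Hence $\psi(w)\le-1$.

\emph{Step 2: the indices.}
The diagonal entries of $P$ lie in $[0,1]$ and have mean $1/2$, so at least
$k/3$ of them are at least $1/4$. The same is true for $Q$. Call $l\in S$
\emph{bad} if one of $|a_l|$, $|(Pw)_l|$, $|(Qw)_l|$ exceeds $10^{-3}$. There
are at most $(1+16+16)\cdot10^6$ bad indices. Each row of $P$ has norm at most
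one, so it has at most $576$ entries of magnitude above $1/24$. Since
\[
k/6+33\cdot10^6+3\cdot577<k/3,
\]
we can choose distinct $i,i',j,j'$ one after another, none of them bad or in
$F$, such that
\[
P_{ii},\ P_{i'i'},\ Q_{jj},\ Q_{j'j'}\ge\tfrac14,\qquad
|P_{ll'}|=|Q_{ll'}|\le\tfrac1{24}\quad
\text{for distinct }l,l'\in\{i,i',j,j'\}.
\]
Let $z=\frac1{24}(e_i-e_{i'}-e_j+e_{j'})$. Then $\norm{z}=1/12$, and
\begin{equation}\label{eq:z}
(Pz)_i,\ -(Pz)_{i'},\ -(Qz)_j,\ (Qz)_{j'}\ \ge\
\frac1{24}\Big(\frac14-\frac3{24}\Big)=\frac1{192}.
\end{equation}

\emph{Step 3: orthogonality.}
For $\alpha\in[0,1]$, the vectors $x(\alpha w)$ and $y(\alpha w)$ have norm at
most $5$. Therefore
\[
|\psi(\alpha w+z)-\psi(\alpha w)|\le\frac{10}{12}+\frac1{144}<1,
\]
and so $\psi(z)>0>\psi(w+z)$. Choose $\alpha\in(0,1)$ with
$\psi(\alpha w+z)=0$, and let $x=x(\alpha w+z)$ and $y=y(\alpha w+z)$. Both
vectors have norm at most $6$. The four indices are not bad, so
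\eqref{eq:z} shows that each of $x_i,-x_{i'},y_j,-y_{j'}$ is at least
$1/192-2\cdot10^{-3}>6/\kappa$.
\end{proof}

The next lemma shows that, once the four indices are removed, this answer
puts no restriction on the rest of the subspace. We regard $\R^{S'}$ as a
subspace of $\R^S$ when $S'\subset S$.

\begin{lemma}\label{lem:pivot}
Let $x,y,i,i',j,j'$ be as in Lemma~\ref{lem:spike}, and let
$S'=S\setminus\{i,i',j,j'\}$. For a subspace $W\subset\R^{S'}$ define
\[
E(W)=\R x+\{z\in\R^S:\ z_{S'}\in W,\ z_i=z_{i'}=0,\ \ip{y,z}=0\}.
\]
Then $\dim E(W)=\dim W+2$, and the following hold.
\begin{enumerate}[(a)]
\item $\Pi^D_{E(W)}(v)=x$ for every $W$.
\item Every query to $E(W)$ can be answered from one query to $W$. Neither the
new query nor the map between the answers depends on $W$.
\item If $u\in W$, then $u+he_p\in E(W)$ for some $p\in\{j,j'\}$ and some $h$
with $0\le h\le\kappa|\ip{y,u}|/\norm{y}$.
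\item If $s\in\R^{S'}$ is orthogonal to $W$, then $s+he_p\in E(W)^\perp$ for
some $p\in\{i,i'\}$ and some $h$ with $0\le h\le\kappa|\ip{x,s}|/\norm{x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $x\in E(W)$, and $y\in E(W)^\perp$ because $\ip{x,y}=0$. So (a)
follows from \eqref{eq:char}.

For $z\in\R^{S'}$ let $Lz=z-(\ip{y,z}/y_j)e_j$. Let
$g=y_je_{j'}-y_{j'}e_j$ and $U=\operatorname{span}\{x,g\}$. Then $L$ is
injective and $E(W)=U+LW$. Suppose that $\alpha x+\beta g$ lies in the range
of $L$. Coordinate $i$ gives $\alpha=0$, and coordinate $j'$ then gives
$\beta=0$. This proves the dimension formula, and (b) follows from
Lemma~\ref{lem:reduce}.

Since $y_j>0>y_{j'}$, the number $h=-\ip{y,u}/y_p$ is nonnegative for one of
$p=j$ and $p=j'$. Then $\ip{y,u+he_p}=0$, and \eqref{eq:spike} bounds $h$.
This proves (c).

For (d), choose $p\in\{i,i'\}$ and $h\ge0$ in the same way, so that
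$\ip{x,s+he_p}=0$. If $z_{S'}\in W$ and $z_i=z_{i'}=0$, then also
$\ip{z,s+he_p}=\ip{z_{S'},s}=0$.
\end{proof}

\subsection{Properties of the RESIST algorithm}
Figure~\ref{fig:resist} shows the adversary. The \emph{load} $\ell_t(p)$
measures how strongly coordinate $p$ appears in the recent answers.
Coordinates with a large load are not reserved.

\begin{figure}[ht]
\hrule\smallskip
\noindent\textbf{Algorithm RESIST}$(m,T)$
\smallskip\hrule\smallskip
\noindent Set $S_1=\{1,\dots,m\}$, $B=\sqrt m/C_0$ and $q=e^{-1/B}$.
For $t=1,\dots,T$:
\begin{enumerate}
\item Receive the $t$-th query. Apply Lemma~\ref{lem:pivot}(b) for
$E_1,\dots,E_{t-1}$ to translate it into a query $(D_t,v_t)$ on $\R^{S_t}$.
\item For $p\in S_t$ set
$\ell_t(p)=\sum_{k<t}q^{t-k}\big((\hat x^k_p)^2+(\hat y^k_p)^2\big)$.
Set $F_t=\{1\}\cup\{p\in S_t:\ell_t(p)>32B/m\}$.
\item Apply Lemma~\ref{lem:spike} to $D_t,v_t,F_t$, with $e_1$ in place of
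$v_t$ if $v_t=0$. Call the resulting vectors $x^t,y^t$. Set
$\hat x^t=x^t/\norm{x^t}$ and $\hat y^t=y^t/\norm{y^t}$.
\item Let $S_{t+1}$ and $E_t$ be the set $S'$ and the map $E$ of
Lemma~\ref{lem:pivot}.
\item Take $x^t$, or $0$ if $v_t=0$, as the answer to $(D_t,v_t)$. Return the
corresponding answer to the original query.
\end{enumerate}
\hrule
\caption{A resisting oracle for weighted projections}\label{fig:resist}
\end{figure}

\begin{theorem}\label{thm:resist}
Let $m\ge m_0$ and $1\le T\le m/8$. For every strategy that makes $T$ queries
on $\R^m$, there are indistinguishable subspaces $V_+$ and $V_-$, of dimension
at most $2T+1$, and nonnegative vectors $u\in V_+$ and $s\in V_-^\perp$ such
that
\begin{equation}\label{eq:R}
u_1=s_1=1,\qquad
\max\{\norm{u},\norm{s}\}\le R(m,T):=C_0\sqrt T\,e^{C_0T/\sqrt m}.
\end{equation}
Each of $u$ and $s$ has at most $T+1$ nonzero entries.
\end{theorem}
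\begin{proof}
We first check that RESIST is well defined. We have
$|S_t|\ge m-4T\ge m/2$, and
\begin{equation}\label{eq:geom}
\sum_{k\ge1}q^k=\frac1{e^{1/B}-1}\le B .
\end{equation}
Hence $\sum_p\ell_t(p)\le2B$ and $|F_t|\le1+m/16\le|S_t|/6$. So
Lemma~\ref{lem:spike} applies at every step. The index $1$ is never removed.

Let $\mathcal V_t$ be the family of subspaces
$E_1\circ\dots\circ E_{t-1}(W)$ with $W\subset\R^{S_t}$. We claim that all
members of $\mathcal V_t$ give the same first $t-1$ answers as RESIST. This is
trivial for $t=1$. If it holds for $t$, then all members of $\mathcal V_t$
receive the same $t$-th query, and the answer is a fixed function of
$\Pi_W^{D_t}(v_t)$. For members of $\mathcal V_{t+1}$ we have $W=E_t(W')$, so
$\Pi_W^{D_t}(v_t)$ equals $x^t$ by Lemma~\ref{lem:pivot}(a), or $0$ if
$v_t=0$. This proves the claim. In particular,
\[
V_+=E_1\circ\dots\circ E_T(\R e_1),\qquad
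V_-=E_1\circ\dots\circ E_T(\{0\})
\]
are indistinguishable, and their dimensions are at most $2T+1$.

Start from $e_1$ and apply Lemma~\ref{lem:pivot}(c) for $t=T,T-1,\dots,1$.
This gives
\[
u=e_1+\sum_{t=1}^Th_te_{p_t}\in V_+,\qquad
0\le h_t\le\kappa+\kappa\sum_{l>t}|\hat y^t_{p_l}|\,h_l ,
\]
where $p_t\in S_t\setminus F_t$ is one of the indices removed at step $t$. Put
$g_t=q^{T-t}h_t$. Then
\begin{equation}\label{eq:g}
0\le g_t\le\kappa+\kappa f_t,\qquad
f_t:=\sum_{l>t}q^{l-t}|\hat y^t_{p_l}|\,g_l .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:geom} and $p_l\notin F_l$,
\[
\norm{f}^2\le B\sum_t\sum_{l>t}q^{l-t}(\hat y^t_{p_l})^2g_l^2
\le B\sum_l\ell_l(p_l)\,g_l^2
\le\frac{32B^2}{m}\norm{g}^2\le\frac{\norm{g}^2}{4\kappa^2}.
\]
So \eqref{eq:g} gives $\norm{g}\le\kappa\sqrt T+\norm{g}/2$, that is,
$\norm{g}\le2\kappa\sqrt T$. Consequently
\[
\norm{u}\le1+e^{T/B}\norm{g}\le R(m,T).
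\]

The vector $e_1$ is orthogonal to $\{0\}$. The same argument, with
Lemma~\ref{lem:pivot}(d) and with $\hat x^t$ in place of $\hat y^t$, gives
$s\in V_-^\perp$.
\end{proof}

\subsection{Lower complexity bounds}
We now turn the two subspaces into hard instances of $(P)$.

\begin{theorem}\label{thm:lower}
Suppose that $\cK\cap\cK^*$ contains $r\ge m_0$ orthonormal vectors. Let
$T=2N+1\le r/8$. For every algorithm that makes at most $N$ calls, there is an
instance that satisfies Assumption~\ref{asp}, with $n=r$ and
$\operatorname{rank}A\le2T+1$, on which the output $\hat x$ satisfies
\begin{equation}\label{eq:lower}
d_\cK(A\hat x-b)\ge\frac1{C_0^2\,T}\exp\Big(-\frac{2C_0T}{\sqrt r}\Big).
\end{equation}
Consequently,
\[
N_\cK(\epsilon)=\Omega\Big(\min\Big\{\frac1\epsilon,\
\sqrt r\,\log\Big(2+\frac1{\epsilon\sqrt r}\Big),\ r\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Let the orthonormal vectors be the columns of $J$, so that
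$J\R^r_+\subset\cK\cap\cK^*$. Put $R=R(r,T)$ and $b=Je_1/R$. Consider the
following strategy for an unknown $V\subset\R^r$. It runs the algorithm on
$A=J\Pi_V$ by means of Lemma~\ref{lem:simulate}, and then queries
$\Pi_V\hat x$. We extend the strategy arbitrarily wherever the algorithm is
undefined, and pad it to exactly $T$ queries.

Take $V_+,V_-,u,s$ from Theorem~\ref{thm:resist}, and let $A=J\Pi_{V_+}$. The
point $x^*=u/R$ lies in $\chi$, and $Ax^*-b=J(u-e_1)/R\in\cK$. Thus
Assumption~\ref{asp} holds. By indistinguishability,
$\Pi_{V_+}\hat x=\Pi_{V_-}\hat x$, and this vector is orthogonal to $s$.
Therefore $\ip{Js,A\hat x-b}=-1/R$. Since $Js\in\cK^*$ and $\norm{Js}\le R$, we
obtain $d_\cK(A\hat x-b)\ge R^{-2}$. This is \eqref{eq:lower}.

Now let $N=N_\cK(\epsilon)$. If $T>r/8$, the last claim is immediate.
Otherwise $\epsilon$ is at least the right-hand side of \eqref{eq:lower}. Put
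$\tau=C_0T/\sqrt r$. If $\tau\le1$, this gives $T\ge(eC_0)^{-2}\epsilon^{-1}$.
If $\tau>1$, it gives $1/(\epsilon\sqrt r)\le C_0\tau e^{2\tau}$, and so
$\log(2+1/(\epsilon\sqrt r))=\cO(T/\sqrt r)$.
\end{proof}

Take $\cK=\R^m_+$ with $m=k^2$, and consider matrices of rank at most $k$. By
\eqref{eq:lower}, a deterministic algorithm needs $\Omega(k)$ calls to reach
an accuracy of order $1/k$. Hence the dependence on $\sqrt k$ in \cite{LS}
requires randomization or additional access to $A$.

Next we treat $(LP)$, where the algorithm is given a perfectly centered
starting point.

\begin{theorem}\label{thm:LP}
A primal-dual feasible pair for $(LP)$ with duality gap at most $\epsilon m$
can be found with $\cO(\min\{\sqrt m\log\epsilon^{-1},m\})$ calls. Every
algorithm that estimates $p^*$ to within $\epsilon m$ needs
$\Omega(\min\{\sqrt m\log\epsilon^{-1},m\})$ calls, even when $A$ is an
orthogonal projection matrix.
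\end{theorem}
\begin{proof}
Let $\bar V$ be the range of $A$. The primal feasible slacks are the
nonnegative $\bar u\in\ones+\bar V$, and the dual feasible points are the
nonnegative $\bar s\in\ones+\bar V^\perp$. For such a pair,
$\ip{\bar u-\ones,\bar s-\ones}=0$ gives
$\ip{\ones,\bar u}-(m-\ip{\ones,\bar s})=\ip{\bar u,\bar s}\ge0$. Hence
\begin{equation}\label{eq:weak}
m-\ip{\ones,\bar s}\le p^*\le\ip{\ones,\bar u}.
\end{equation}

The short-step method of \cite{KMY,MA}, started at $(\ones,\ones)$, multiplies
the gap by $1-\Omega(m^{-1/2})$ in each iteration. Its Newton system has the
form $\Delta\bar u\in\bar V$, $\Delta\bar s=D(v-\Delta\bar u)\in\bar V^\perp$
with $D=\operatorname{diag}(\bar s_i/\bar u_i)$. One call
$\solve(D,0,Dv,0)$ solves it. Alternatively, the $m$ products $A^\top e_i$
reveal $A$. This proves the upper bound.

Now consider an algorithm with $N$ calls. Put $k=m-2$ and $T=2N+1$. We may
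assume that $k\ge m_0$ and $T\le k/8$. Define
\[
\theta=\tfrac18\sqrt k\,e^{-2C_0T/\sqrt k},\qquad
w=\ones+\theta e_1\in\R^k,\qquad
\omega=\tfrac12\norm{w}^2=\tfrac12(k+2\theta+\theta^2).
\]
In $\R^m=\R^k\times\R\times\R$ let
\[
\bar x=(w,-\omega,1),\quad \bar y=(w,1,-\omega),\quad
Lz=(z,-\ip{w,z},0),\quad Mz=(z,0,-\ip{w,z}).
\]
For all $z,z'\in\R^k$ we have
\begin{equation}\label{eq:orth}
\ip{\bar x,\bar y}=\ip{Lz,\bar y}=\ip{\bar x,Mz'}=0,\qquad
\ip{Lz,Mz'}=\ip{z,z'}.
\end{equation}
For a subspace $V\subset\R^k$ let $\bar V=\R\bar x+LV$ and $A=\Pi_{\bar V}$.
The last coordinate shows that $\bar x$ is not in the range of $L$. By
Lemmas~\ref{lem:simulate} and~\ref{lem:reduce}, the algorithm thus defines a
strategy with at most $T$ queries to $V$.

Take $V_+,V_-,u,s$ from Theorem~\ref{thm:resist}. Since $u$ has at most $T+1$
nonzero entries,
\[
\norm{u}_1\le\sqrt{T+1}\,R(k,T)\le2C_0T\,e^{C_0T/\sqrt k}
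\le2\sqrt k\,e^{2C_0T/\sqrt k}.
\]
Hence $\theta\ip{w,u}=\theta\norm{u}_1+\theta^2\le k/4+k/64\le\omega$. The same
bound holds for $s$. It follows that the vectors
\begin{align*}
\bar u&=\ones-\bar x+\theta Lu
 =\big(\theta(u-e_1),\ 1+\omega-\theta\ip{w,u},\ 0\big),\\
\bar s&=\ones-\bar y+\theta Ms
 =\big(\theta(s-e_1),\ 0,\ 1+\omega-\theta\ip{w,s}\big)
\end{align*}
are nonnegative. Clearly $\bar u\in\ones+\bar V_+$, and \eqref{eq:orth} gives
$\bar s\in\ones+\bar V_-^\perp$. Moreover,
\[
\ip{\ones,\bar u}=\ip{\ones,\bar s}=1+\omega-\theta-\theta^2
=\tfrac12(m-\theta^2).
\]
By \eqref{eq:weak}, the optimal value is at most $(m-\theta^2)/2$ for
$\bar V_+$ and at least $(m+\theta^2)/2$ for $\bar V_-$. The algorithm returns
the same estimate in both cases, so $\epsilon m\ge\theta^2/2$. As $k\ge m/2$,
we conclude that
\[
T\ge\frac{\sqrt k}{4C_0}\log\frac1{256\,\epsilon}. \qedhere
\]
\end{proof}

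\section{A Matching Algorithm}
Suppose that $\cK$ has nonempty interior and a $\nu$-self-concordant barrier
$\Phi_\cK$, with $\nu\ge1$. Let $C=(b+\cK)\times\chi$ and $Gx=(Ax,x)$, so that
$Gx^*\in C$. The function
\[
\Phi(z)=\Phi_\cK(z_1-b)-\log(1-\norm{z_2}^2),\qquad
z=(z_1,z_2)\in\R^m\times\R^n,
\]
is a barrier for $C$ with parameter $\vartheta=\nu+1$. For a penalty parameter
$\mu>0$ and a center $c\in\R^n$, define the strongly convex self-concordant
function
\[
F_{\mu,c}(x,z)=\frac\mu2\norm{z-Gx}^2+\frac\vartheta2\norm{x-c}^2+\Phi(z).
\]
The algorithm reaches $\mu=\vartheta^2$ with first-order steps, and then
increases $\mu$ with Newton steps. The error of the first phase is absorbed
into $c$, in the spirit of the auxiliary path in \cite{NN}.

\begin{lemma}\label{lem:path}
If $\norm{c}\le1$, then the minimizer $(x,z)$ of $F_{\mu,c}$ satisfies
$\mu\norm{z-Gx}^2\le2\vartheta$. If $c=0$, then also $\norm{x}\le2$.
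\end{lemma}
\begin{proof}
Let $\xi=z-Gx$. The optimality conditions are $\nabla\Phi(z)=-\mu\xi$ and
$\mu G^\top\xi=\vartheta(x-c)$. By Lemma~\ref{lem:sc},
\[
\vartheta\ge\mu\ip{\xi,z-Gx^*}=\mu\norm{\xi}^2+\vartheta\ip{x-c,x-x^*}.
\]
The first claim follows from $\ip{x-c,x-x^*}\ge-\norm{c-x^*}^2/4\ge-1$. For
$c=0$ the display gives $\norm{x}^2-\norm{x}\le1$, which implies the second.
\end{proof}

\begin{theorem}\label{thm:upper}
For every cone $\cK\subset\R^m$ as above,
\[
N_\cK(\epsilon)=\cO\Big(\min\Big\{\frac1\epsilon,\
\sqrt\nu\,\log\Big(2+\frac1{\epsilon\sqrt\nu}\Big),\ m\Big\}\Big),
\qquad 0<\epsilon\le1 .
\]
\end{theorem}
\begin{proof}
The bound $m$ follows by computing all $A^\top e_i$. For the bound
$\epsilon^{-1}$, apply Lemma~\ref{lem:apg}(i) to $\frac12d_\cK(Ax-b)^2$ on
$\chi$. The gradient is $1$-Lipschitz and costs two calls, and $k$ iterations
give $d_\cK(Ax-b)\le2/(k+1)$. It remains to prove the middle bound.

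\emph{First phase.}
Let $\mu_0=\vartheta^2$ and $f(x)=\min_zF_{\mu_0,0}(x,z)$. The minimizing
point $z(x)$ depends on $A$ only through $Ax$, so a gradient of $f$ costs two
calls. The function $f$ is $\frac\vartheta2\norm{x}^2$ plus a Moreau envelope
of $\Phi$ evaluated at $Gx$. Its gradient is therefore Lipschitz with constant
$\vartheta+2\mu_0\le3\vartheta^2$. By Lemma~\ref{lem:path}, its minimizer has
norm at most $2$.

Lemma~\ref{lem:apg}(ii) now gives a point $x$ with
$\norm{\nabla f(x)}\le\vartheta$ after $\cO(\sqrt\vartheta)$ calls. Fix
$c=\nabla f(x)/\vartheta$. Then $\norm{c}\le1$, and $(x,z(x))$ is the exact
minimizer of $F_{\mu_0,c}$.

\emph{Second phase.}
We maintain a point $(x,z)$ at which the Newton decrement of $F_{\mu,c}$ is at
most $1/9$. The local norm of a direction $(\Delta x,\Delta z)$ is at least
$\sqrt\mu\norm{\Delta z-G\Delta x}$. Hence Lemmas~\ref{lem:sc}
and~\ref{lem:path} give
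\begin{equation}\label{eq:res}
\sqrt\mu\,\norm{z-Gx}\le\sqrt{2\vartheta}+\tfrac18\le2\sqrt\vartheta .
\end{equation}
Replace $\mu$ by $(1+\beta)\mu$, where $\beta=1/(16\sqrt\vartheta)$. The
Hessian can only increase. The gradient changes by the linear form
$\beta\mu\ip{z-Gx,\Delta z-G\Delta x}$, whose dual local norm is at most
$2\beta\sqrt\vartheta=1/8$ by \eqref{eq:res}. So the new decrement is below
$1/4$, and one Newton step brings it back to at most $1/9$.

Stop when $\mu\ge16\vartheta/\epsilon^2$, and return $z_2\in\chi$. Since
$z_1-b\in\cK$, inequality \eqref{eq:res} yields
\[
d_\cK(Az_2-b)\le\norm{A(z_2-x)}+\norm{Ax-z_1}\le2\norm{z-Gx}\le\epsilon .
\]
Starting from $\mu_0=\vartheta^2$, this takes
$\cO\big(\sqrt\vartheta\log(2+1/(\epsilon\sqrt\vartheta))\big)$ Newton steps.

Finally we count the calls in one step. Write
$\nabla^2\Phi(z)=\operatorname{diag}(H_1,H_2)$ and
$D_i=\mu H_i(\mu I+H_i)^{-1}\succeq0$. After $\Delta z$ is eliminated, the
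Newton system has the matrix $A^\top D_1A+\vartheta I+D_2$. Like $H_2$, the
matrix $D_2$ is a nonnegative combination of $I$ and $z_2z_2^\top$. By the
Sherman--Morrison formula, the step costs $\cO(1)$ calls.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\cK$ be a product of orthants, second-order cones and semidefinite cones
whose standard barrier has parameter $\nu$. If $\epsilon\ge e^{-\sqrt\nu}$, or
if $\cK=\R^\nu_+$, then
\[
N_\cK(\epsilon)=\Theta\Big(\min\Big\{\frac1\epsilon,\
\sqrt\nu\,\log\Big(2+\frac1{\epsilon\sqrt\nu}\Big),\ \nu\Big\}\Big).
\]
\end{corollary}
\begin{proof}
The cone is self-dual and contains $\nu$ orthonormal vectors: the $e_i$ in an
orthant, the two vectors $(1,\pm e_1)/\sqrt2$ in a second-order cone, and the
matrices $e_ie_i^\top$ in a semidefinite cone. So Theorem~\ref{thm:lower}
applies with $r=\nu$. It matches Theorem~\ref{thm:upper} when $m=\nu$. It also
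does so when $\epsilon\ge e^{-\sqrt\nu}$, because the middle term is then
$\cO(\nu)$.
\end{proof}

\section{Conclusion}
We have determined, up to constants and at every accuracy, the deterministic
complexity of linear feasibility in terms of weighted linear systems. The
$\epsilon^{-1}$ rate of first-order methods such as ALCC and the
$\sqrt m\log\epsilon^{-1}$ rate of interior point methods are two regimes of
one lower bound. No deterministic choice of barriers, weights, penalties or
correction steps within this model improves on them.

Two questions remain open. The first is whether a randomized algorithm can
use polynomially fewer than $\sqrt m$ systems on all linear programs. Our
instances have low rank, so in view of \cite{LS} a negative answer would need a
different construction. The second is the complexity for second-order and
semidefinite cones when $\epsilon<e^{-\sqrt\nu}$, where our lower bound stops
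at $\nu$.

\appendix
\section{Proofs of technical results}

\subsection*{Proof of Lemma~\ref{lem:simulate}}
Let $D'=J^\top(D+\lambda I)J\succ0$ and $g=J^\top v+w$. The matrix
$A^\top DA+\lambda I$ is block diagonal with respect to $V\oplus V^\perp$. It
acts as $\Pi_VD'$ on $V$ and as $\lambda I$ on $V^\perp$. The right-hand side
$A^\top v+w$ has the components $\Pi_Vg$ and $w-\Pi_Vw$.

The component of $x$ in $V$ therefore solves $\Pi_V(g-D'x_V)=0$. By
\eqref{eq:char}, it equals $\Pi_V^{D'}(D'^{-1}g)$, which is one query. The
component in $V^\perp$ is $(w-\Pi_Vw)/\lambda$ if $\lambda>0$, and $0$ if
$\lambda=0$. This takes at most one more query. Finally, $Ax=Jx_V$. \qed

\subsection*{Proof of Lemma~\ref{lem:reduce}}
The map $(z,g)\mapsto Lz+g$ is injective on $\R^{S'}\times U$. Hence
$\varphi(z,g)=\norm{Lz+g-v}_D^2$ is a quadratic function with positive
definite Hessian on this space. For fixed $z$, its minimizer $g(z)\in U$ is an
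affine function of $z$. The Hessian of $z\mapsto\varphi(z,g(z))$ is a Schur
complement of a positive definite matrix. So this function equals
$\norm{z-v'}_{D'}^2$ plus a constant, for some $D'\succ0$ and some $v'$. None
of these objects depends on $W$. Minimizing over $z\in W$ proves the lemma
with $\phi(z)=Lz+g(z)$. \qed

\end{document}
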